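# The Critical Density for Folding in Pinwheel Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Folding shrinks a pinwheel instance to a bounded number of jobs, but it can destroy schedulability. We ask up to what density a single fold parameter never does so. For every minimum period $m$, we identify a computable critical density $C(m)<1$. Under any fixed density cap below $C(m)$, one fold parameter works for all instances, and schedulability is decidable in linear time. Under any cap above $C(m)$, no parameter works, and schedulability is strongly NP-hard.

For unrestricted instances this transition lies strictly above the density bound $\frac56$: we prove $0.84\le C(1)<0.8567$. With periods in binary, the problem is already PSPACE-complete under the cap $0.8567$. The lower bound comes from a classification, which builds on the known $\frac56$ and $\frac{17}{20}$ theorems. An instance of density at most $0.84$ is unschedulable exactly when it contains $(2,3)$, $(3,4,4)$ or $(3,4,7,9)$ and at least one more job.

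## 1 Introduction

### 1.1 Problem Statement

A pinwheel instance is a finite list $A=(a_1,\dots,a_n)$ of positive integer periods. A schedule gives each day in $\mathbb Z$ to one job or leaves it as a *holiday*, so that job $i$ appears in every $a_i$ consecutive days. The density is $D(A)=\sum_i 1/a_i$, and $A\sqcup B$ denotes the union of two lists. Let $\mathcal I(m,d)$ be the class of instances with all periods at least $m$ and density at most $d$.

Kawamura's operation $\mathrm{fold}_\theta$, for an integer $\theta\ge2$, repeats the following step while some period exceeds $\theta$ [8]. If the two largest periods $a\ge b$ both exceed $\theta$, replace them by one period $b/2$. Otherwise, replace the largest period by $\theta$. A schedule for the result yields one for $A$, but the converse can fail. Call $\theta$ *safe* for a class if $\mathrm{fold}_\theta(A)$ is schedulable for every schedulable $A$ in the class.

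Mishra, Rho and Kleinberg [13] use folding in two ways. They study the density bound $G(m)$, below which every instance with periods at least $m$ is schedulable, by raising $\theta$ until every fold succeeds. They also build a solver that merges jobs under a density cap, and it performs well on random instances of density near $0.9$, where schedulability is not guaranteed. This suggests a question: **for which $m$ and $d$ does $\mathcal I(m,d)$ have a safe fold parameter?**

The answer depends on holidays. For schedulable $P$, let $h(P)$ be the largest fraction of holidays in a periodic schedule of $P$. Call $P$ *loose* if it is schedulable and $h(P)>0$. We define the *critical density*
$$C(m)=\inf\{D(P)+h(P) : P \text{ is loose and all its periods are at least } m\}.$$

### 1.2 Related Work

Kawamura proved $G(1)=\frac56$ [8]. The bound $G(4)\ge0.84$ of [13] has been improved to the exact value $\frac{17}{20}$; see Fujiwara, Gutowski, Ouchi and Wolff [4], and the account of Arisan's work in [2]. Fetik showed $1-G(m)=m^{-1+o(1)}$ [2]. These results locate the first unschedulable instances. We study what happens after they appear.

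At density one, the problem is NP-hard by Kleinberg and Mishra [10], and strongly NP-complete by Kobayashi, Lin and Swernofsky [11]. Fotakis et al. proved PSPACE-completeness using densities just below one [3]. For unrestricted instances, we know of no earlier polynomial algorithm under a cap above $\frac56$, and no earlier hardness result stated for a cap below $1$.

The closest work to our positive result is the approximation scheme of [10]. We take from it the use of $h(P)$ and the division of jobs into three ranges with a light middle range. That scheme inserts extra days for the middle jobs and relaxes all periods by a factor $1+\varepsilon$. Here no period may be relaxed, so we must find room for those jobs in the existing schedule.

Loose instances were studied by Gąsieniec, Smith and Wild [5]. Their classification of instances with at most five jobs already covers the three obstructions in our abstract. What is new is that there are no others up to density $0.84$, for any number of jobs. For the dual covering problem, a stability theorem appears in [1], and the extremal doubling sequence (see [12]) resembles the one in Section 4.1.

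### 1.3 Contribution

We prove the following. The parameters $m$ and $d$ are fixed, and inputs are promised to lie in $\mathcal I(m,d)$.

1. If $d<C(m)$, then $\mathcal I(m,d)$ has a safe fold parameter, and schedulability is decidable in linear time (Theorem 2.8).
2. If $d>C(m)$, then there is no safe parameter, and schedulability is strongly NP-hard (Theorem 3.3).
3. $C(m)$ can be computed to any precision, and $G(m)\le C(m)<1$ (Theorem 2.9).
4. For $m\le3$,
$$0.84\le C(m)\le\gamma:=\frac14+\sum_{j\ge2}\frac1{2^j-1}=0.85669\ldots,$$
and for $d>\gamma$ the problem is PSPACE-complete with periods in binary (Theorem 4.2 and Corollary 4.4). The lower bound follows from a description of all unschedulable instances of density at most $0.84$ (Theorem 4.3).

We do not determine $C(1)$ exactly, and we make no claim about the boundary case $d=C(m)$.

## 2 A Safe Fold Below the Critical Density

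### 2.1 Preliminaries

Non-integer periods arise only during folding. A job of real period $r$ must appear at least $\lfloor L/r\rfloor$ times in every $L$ consecutive days, so a schedule meeting period $\lfloor r\rfloor$ also meets period $r$. A list containing the period $0$ counts as unschedulable.

The *state* of a schedule on a given day records, for each job, the number of days since it was last performed before that day. An instance $P$ has at most $Q(P)=\prod_{a\in P}a$ states.

**Fact 2.1** [6]. Schedules of $P$ correspond to two-sided infinite walks in a directed graph on these states. Repeating a closed walk gives a periodic schedule, so every schedulable instance has one.

**Fact 2.2** [8, 13]. If $\mathrm{fold}_\theta(A)$ is schedulable, so is $A$, also when $A$ has real periods. Folding keeps all periods that are at most $\theta$, its other output periods lie in $(\theta/2,\theta]$, and it increases density by at most $1/\theta$.

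**Fact 2.3.** An instance is schedulable in each of the following cases.

- (a) Its density is at most $\frac56$ [8].
- (b) Its periods are at least $4$ and its density is at most $\frac{17}{20}$ [4].
- (c) For some integer $k\ge5$, its periods are at least $k^2$ and its density is at most $1-2/k$.

Part (c) follows from the sufficient density $1-\frac{1+\ln2}{1+\sqrt m}-\frac3{2m}$ for minimum period $m$ [9]. Parts (a) and (b) have computer-assisted proofs, and we use them only in Section 4.2.

**Lemma 2.4.** *Let $P$ be schedulable. The fraction $h(P)$ is attained by a periodic schedule of length at most $Q(P)$. In any schedule of $P$, any $L$ consecutive days contain at most $h(P)L+Q(P)$ holidays. If $P\sqcup B$ is schedulable, then $D(B)\le h(P)$, even for real periods in $B$. For integer periods, $D(B)+h(P\sqcup B)\le h(P)$.*

*Proof.* A walk of length $L$ decomposes into simple cycles and a path of fewer than $Q(P)$ steps. If $h^*$ is the largest holiday fraction of a simple cycle, the walk has at most $h^*L+Q(P)$ holidays. Letting $L$ grow shows $h(P)=h^*$. For the last two claims, regard the days of $B$ as holidays of $P$. ∎

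We write a periodic schedule as a *word* that is repeated forever. Suppose a word has $N$ days and $q\ge1$ holidays. Its *span* $s(j)$ is the largest distance from a holiday to the $j$th holiday after it. Thus $s(0)=0$ and $s(j+q)=s(j)+N$. Put
$$w(b)=\max\{j:s(j)\le b\}\ \ge\ q\lfloor b/N\rfloor .$$
We apply $w$, and other functions of periods, to lists entry by entry.

**Lemma 2.5.** *If a word schedules $P$ and $w(B)$ is schedulable, then $P\sqcup B$ is schedulable.*

*Proof.* Run a schedule of $w(B)$ on the holidays. A job of period $b$ returns within $w(b)$ holidays, and hence within $b$ days. ∎

### 2.2 Filling the Holidays

For a fixed $P$, jobs with sufficiently large periods can use almost all of its holidays. We need a meaning of "sufficiently large" that does not depend on $P$. This is not immediate, because a schedule with many holidays may have very long stretches without any.

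**Lemma 2.6.** *For every rational $\varepsilon\in(0,1]$ one can compute an integer $t(\varepsilon)$ with the following property. If $P$ is schedulable, all periods of $B$ exceed $t(\varepsilon)$, and $D(B)\le h(P)-\varepsilon$, then $P\sqcup B$ is schedulable.*

*Proof.* Let $k=\lceil9/\varepsilon\rceil$. Define $\ell_0=1$ and $\ell_{i+1}=k^3\ell_i^{\ell_i}$, and let $t(\varepsilon)=\ell_{k^3}$.

Since $D(P)\le1$, there is an $i<k^3$ such that the jobs of $P$ with periods in $(\ell_i,\ell_{i+1}]$ have density at most $k^{-3}$. Call these jobs *medium*. Call the jobs of $P$ with smaller periods *short*, and those with larger periods *long*. There are at most $\ell_i$ short jobs, so together they have at most $Q=\ell_i^{\ell_i}$ states. The long jobs and the jobs of $B$ have periods above $k^3Q$.

Fix a periodic schedule attaining $h(P)$. Call a day *free* if it is a holiday or belongs to a long job. The fraction $f$ of free days satisfies
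$$f\ge h(P)+D(\text{long})\ge D(B)+D(\text{long})+9/k. \tag{1}$$
We will cut out a short interval, repeat it, and repair the medium jobs where the copies meet.

*Step 1: days at which we can cut.* Call a free day $x$ *good* if, for every $L\ge1$, the $L$ days starting at $x$ and the $L$ days ending at $x$ each contain at least $L/k$ free days.

Consider the free days that fail the first condition. Each starts an interval in which less than a $1/k$ fraction of days are free. By periodicity, these intervals can be chosen with bounded length. Scan from left to right, always selecting the interval of the first failing day not yet covered. The selected intervals are disjoint and cover all failing days scanned. Hence these days form at most a $1/k$ fraction of all days.

The second condition is symmetric, so good days have frequency at least $f-2/k$. Some block of $kQ$ consecutive days therefore contains at least $(f-2/k)kQ$ good days.

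*Step 2: an interval that can be repeated.* Let $x_1$ be the first good day of the block. Let $y_1\ge x_1$ be the last good day of the block on which the short jobs have the same state as on $x_1$. Let $x_2$ be the next good day after $y_1$, define $y_2$ in the same way, and continue to the end of the block.

The states at $x_1,x_2,\dots$ are distinct, so there are at most $Q$ pairs. The disjoint intervals $[x_j,y_j)$ contain every good day of the block except the $y_j$. They therefore contain at least $(f-3/k)kQ>0$ good days. One of them, say $[x,y)$, has length $T$ with $1\le T\le kQ$ and contains at least $(f-3/k)T$ free days. Repeating it schedules the short jobs, by Fact 2.1.

*Step 3: repairing the medium jobs.* List the medium periods as $a_1\le a_2\le\cdots$. Their density bound gives $j\le a_j/k^3$.

If $a_j\le T$, keep the existing days of job $j$. Also give it the $j$th free day from the left end of $[x,y)$ and the $j$th free day from the right end. Since $x$ and $y$ are good, these lie among the first $jk$ days and the last $(j+1)k$ days, respectively. Moreover,
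$$(j+1)k\le 2a_j/k^2<a_j/2\le T/2 .$$
Thus all the days assigned in this way are distinct, and the gap of job $j$ between consecutive copies of the interval is at most $a_j$. Its gaps within a copy are at most $a_j$ because the original schedule was valid.

If $T<a_j\le k^2T$, give job $j$ any one unused free day. It then appears at least every $T$ days.

At most $T/k$ jobs fall under these two rules, so we use at most $2T/k$ free days, and enough are available. Turn every day not belonging to a short or repaired job into a holiday. The resulting word has length $T$ and $q\ge(f-5/k)T>0$ holidays.

*Step 4: the remaining jobs.* Let $R$ consist of $B$, the long jobs and the unrepaired medium jobs. All its periods exceed $k^2T$. By (1),
$$D(R)\le f-\frac8k\le\frac qT-\frac3k\le\Big(1-\frac3k\Big)\frac qT .$$
For $b\in R$ we have $w(b)\ge q\lfloor b/T\rfloor$. This is at least $k^2$ and at least $(1-k^{-2})qb/T$. Therefore
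$$D(w(R))\le\frac{1-3/k}{1-k^{-2}}\le1-\frac2k .$$
Fact 2.3(c) and Lemma 2.5 complete the proof. ∎

### 2.3 Proof of Safety

Given $\varepsilon$, *split* an instance as $A=P\sqcup B$, where $P$ holds the periods at most $t(\varepsilon)$ and $B$ holds the rest. Let $\theta(\varepsilon)=2t(\varepsilon)+2+\lceil3/\varepsilon\rceil$.

**Lemma 2.7.** *If $P$ is schedulable and $h(P)\ge D(B)+2\varepsilon$, then $\mathrm{fold}_{\theta(\varepsilon)}(A)$ is schedulable. In particular, this holds for every schedulable $A$ with $h(A)\ge2\varepsilon$.*

*Proof.* Write $\theta=\theta(\varepsilon)$. Fold $A$ and round the periods down. By Fact 2.2 the result is $P\sqcup B'$, where all periods of $B'$ exceed $t(\varepsilon)$. Only periods above $\theta/2$ are rounded, and $D(B)\le1$, so
$$D(B')\le\Big(D(B)+\frac1\theta\Big)\frac{\theta}{\theta-2}\le D(B)+\frac3{\theta-2}\le h(P)-\varepsilon .$$
Now apply Lemma 2.6. The last claim follows from Lemma 2.4. ∎

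**Theorem 2.8.** *Let $0<d<C(m)$. Then $\mathcal I(m,d)$ has a safe fold parameter. There is also a $t$ such that an instance of $\mathcal I(m,d)$ with some period above $t$ is schedulable if and only if its jobs of period at most $t$ form a loose instance. Schedulability on $\mathcal I(m,d)$ is decidable in linear time.*

*Proof.* Choose a positive rational $\varepsilon\le(C(m)-d)/2$, and let $t=t(\varepsilon)$ and $\theta=\theta(\varepsilon)$. Split $A\in\mathcal I(m,d)$ as $P\sqcup B$. If $B$ is empty, folding does not change $A$.

Suppose $B$ is nonempty. If $A$ is schedulable, then $P$ is loose by Lemma 2.4. If $P$ is loose, then
$$h(P)\ge C(m)-D(P)\ge D(B)+2\varepsilon ,$$
so $\mathrm{fold}_\theta(A)$ is schedulable by Lemma 2.7. If the fold is schedulable, so is $A$. The three conditions are therefore equivalent.

Since $d<C(m)\le1$, the list $P$ has at most $t$ entries, each at most $t$. The algorithm reads $A$, records $P$ and whether $B$ is empty, and consults a fixed finite table. ∎

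**Theorem 2.9.** *Given $m$ and a rational $\varepsilon\in(0,1]$, one can compute $C(m)$ to within $\varepsilon$. Moreover, $G(m)\le C(m)<1$.*

*Proof.* Let $c$ be the minimum of $D(P)+h(P)$ over loose $P$ with periods in $[m,t(\varepsilon)]$, including the empty instance. There are finitely many such $P$, so $c$ is computable by Lemma 2.4. Clearly $C(m)\le c$.

Take any loose $A$ with periods at least $m$, and split it as $P\sqcup B$. We claim that $h(A)\ge h(P)-D(B)-\varepsilon$. Otherwise there is a list $B_0$ with periods above $t(\varepsilon)$ and
$$h(A)<D(B_0)\le h(P)-D(B)-\varepsilon .$$
Then $A\sqcup B_0$ is schedulable by Lemma 2.6, contradicting Lemma 2.4. The claim gives $D(A)+h(A)\ge c-\varepsilon$, so $C(m)\ge c-\varepsilon$.

A loose $P$ becomes unschedulable when we add jobs of large period whose total density is slightly above $h(P)$. This shows $G(m)\le C(m)$.

Finally, for $m\ge2$ take $m-1$ jobs of period $m$ and one of period $3m-1$. The days not used by the first $m-1$ jobs are at least $m$ apart, so the last job needs at least half of them. Round robin attains both bounds, giving $h=\frac1{2m}$. Hence $C(m)\le1-\frac1{2m}+\frac1{3m-1}<1$. Also $C(1)\le C(2)$. ∎

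## 3 Hardness Above the Critical Density

If $d>C(m)$, some loose $P$ has $D(P)+h(P)<d$, and we would like to place a hard instance in its holidays. However, we know nothing about the schedules of $P$, and they may be flexible enough to absorb a collision between the added jobs. We therefore encode the same formula many times with coprime periods. If it is unsatisfiable, all copies eventually have a collision at once.

### 3.1 Coprime Encodings

**Fact 3.1** [15]. Satisfiability is NP-hard for formulas with three variables per clause in which each variable occurs in at most four clauses.

For each variable $x$, replace the literal $\neg x$ by a new variable $x'$ and add the clause $\neg x\vee\neg x'$. The new formula is satisfiable exactly when the old one is. Each clause is now all positive or all negative and has at most three variables, and each variable occurs in at most five clauses. Let $\varphi$ be a formula of this kind.

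Call an instance *packable* if each job of period $a$ can be given a residue class modulo $a$ so that the classes are pairwise disjoint. The next construction uses the prime-number encoding of Mok et al. [14] and pads it to density one, as in [10]. The feature we need beyond [10, 11] is coprimality between copies.

**Lemma 3.2.** *For each fixed $q$, one can compute from $\varphi$ in polynomial time instances $X_1,\dots,X_q$ such that:*

1. *each $X_i$ has density $1$ and polynomially bounded periods;*
2. *each $X_i$ is packable if and only if $\varphi$ is satisfiable;*
3. *periods from different $X_i$ are coprime.*

*Proof.* We first build one instance. Add unused variables until the number $n$ of variables is prime. Choose distinct primes $r_+,r_-\ge5$. For each occurrence of a variable $x$ in a clause $c$, choose its own prime $p_{xc}>\max(r_+,r_-)$. Let $r_c$ be $r_+$ or $r_-$ according to the sign of $c$, and put
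$$r=r_+r_-,\qquad M_c=\prod_{x\in c}p_{xc},\qquad O_x=\prod_{c\ni x}p_{xc},\qquad L_x=r\prod_{c\ni x}M_c .$$
A job of *modulus* $\mu$ will have period $n\mu$. The jobs are:

- for each variable $x$, an *owner* of modulus $O_x$;
- for each clause $c$, a *clause job* of modulus $r_cM_c$;
- for each clause $c$, exactly $(|c|-1)r/r_c$ *substitutes* of modulus $rM_c$;
- for each variable $x$, exactly $L_x\big(1-\frac1{O_x}-\sum_{c\ni x}\frac1{r_cM_c}\big)$ *fillers* of modulus $L_x$.

The number of fillers is an integer. It is zero if $x$ is unused, and otherwise it is at least $L_x(1-\frac17-\frac5{35})>0$. The clause job and substitutes of $c$ contribute $|c|/(r_cM_c)$ to the sum of reciprocal moduli. That sum is therefore $n$, and the density is $1$.

In a packing, each job lies within one residue class modulo $n$, which we call its *bin*. If we number the days of a bin consecutively, a job of modulus $\mu$ occupies one class modulo $\mu$. Two jobs with coprime moduli therefore cannot share a bin.

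Suppose a packing exists. The owners have pairwise coprime moduli, so each bin has exactly one. The clause job of $c$ must lie in the bin of a variable of $c$, since its modulus is coprime to those of all other owners. Clause jobs of opposite signs have coprime moduli and lie in different bins. Set $x$ to true exactly when its bin contains a positive clause job. This satisfies $\varphi$.

Conversely, fix a satisfying assignment and give each variable a bin. Put the clause job of $c$ in the bin of a variable that satisfies $c$. Put $r/r_c$ substitutes in the bin of each other variable of $c$.

Within the bin of $x$, give the owner the class $0$ modulo $O_x$. Number the clauses containing $x$ by $i=1,2,\dots$, so that $i\le5$. A job of the $i$th clause $c$ gets residue $i$, taken modulo $r_c$ for the clause job and modulo $r$ for a substitute. The jobs of $c$ in this bin also get distinct nonzero residues modulo $p_{xc}$, which is possible because $r/r_c<p_{xc}$. Their residues modulo the other primes are arbitrary.

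The residues modulo $p_{xc}$ separate these jobs from each other and from the owner. All clause jobs in the bin have the same sign. Hence two jobs from different clauses have moduli sharing $r_+$ or $r_-$, and their residues differ there. Every modulus used in the bin divides $L_x$, and the number of uncovered classes modulo $L_x$ equals the number of fillers of $x$. Giving these classes to the fillers completes the packing.

Now repeat the construction $q$ times with disjoint sets of primes, including different values of $n$. All primes can be chosen polynomial in the size of $\varphi$. Each period is a product of at most $18$ of them, so the periods and the number of jobs are polynomially bounded. ∎

### 3.2 Proof of Hardness

**Theorem 3.3.** *Let $d>C(m)$. Then schedulability on $\mathcal I(m,d)$ is strongly NP-hard, and $\mathcal I(m,d)$ has no safe fold parameter.*

*Proof.* Fix a loose $P$ with periods at least $m$ and $D(P)+h(P)<d$. Take a word for $P$ with $N$ days and $q=h(P)N$ holidays. By repeating the word, we may assume $N\ge m$ and $q>Q(P)$. These are constants. Map $\varphi$ to
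$$A=P\sqcup NX_1\sqcup\dots\sqcup NX_q .$$
Its density is $D(P)+h(P)$, so $A\in\mathcal I(m,d)$.

The holidays of the word form $q$ residue classes modulo $N$. If $\varphi$ is satisfiable, run a packing of $X_i$ on the $i$th class. This schedules $A$.

Suppose instead that $\varphi$ is unsatisfiable and $A$ has a periodic schedule. The added jobs use at most an $h(P)$ fraction of the days, and this equals their density. Each of them therefore recurs with gaps exactly equal to its period.

Divide time into blocks $[jN,(j+1)N)$. An added job of period $Na$ appears in exactly the blocks whose indices lie in one class modulo $a$. Since $X_i$ is not packable, two of its classes intersect. Their intersection is a residue class, and the moduli of these $q$ intersections are pairwise coprime.

By the Chinese remainder theorem, some block contains two jobs from every copy. Viewed as part of a schedule of $P$, this block has at least $2q$ holidays. Lemma 2.4 allows at most $q+Q(P)<2q$, a contradiction. This proves strong NP-hardness.

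For the second claim, fix $\theta$ and write $q=2^vq'$ with $q'$ odd. Choose $j\ge1$ so that $a=3^jN/2^v$ exceeds $2\theta$ and twice every period of $P$. Add to $P$ exactly $3^jq$ jobs of period $3^jN$. This instance is in $\mathcal I(m,d)$, and round robin on the holidays schedules it.

Folding pairs off the added jobs until $3^jq'$ jobs of period $a$ remain. This number is odd and at least $3$. Folding next pairs off all but one of them, and then replaces periods $a$ and $a/2$ by $a/4$. At that point the density outside $P$ is $h(P)+1/a$. The current instance is unschedulable by Lemma 2.4, and so is the completed fold by Fact 2.2. ∎

## 4 The Critical Density for $m\le3$

### 4.1 Upper Bound

**Lemma 4.1.** *Let $B$ be a nonempty instance.*

- *(a) $(2)\sqcup B$ is schedulable if and only if $\lfloor B/2\rfloor$ is.*
- *(b) If $\lfloor3B/8\rfloor$ is schedulable, so is $(3,4)\sqcup B$. If $(3,4)\sqcup B$ is schedulable, so is $\lfloor(3B+2)/8\rfloor$.*

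*Proof.* Write `-` for a holiday. The words `a-` and `ab-a-ba-` schedule $(2)$ and $(3,4)$, with $w(b)=\lfloor b/2\rfloor$ and $w(b)=\lfloor3b/8\rfloor$. Lemma 2.5 gives one direction of each part.

For the other direction of (a), delete the days of the job of period $2$. The surviving days were at least two apart, so a job of period $b$ returns within $\lfloor b/2\rfloor$ of them.

For (b), delete the days of the jobs `a` and `b` of periods $3$ and $4$, and consider the gaps between surviving days. A gap of $1$ forces `a--a`, which has no `b` and is impossible. A gap of $2$ forces `-a-`, then `b-a-b`, then `ab-a-ba`. So the gaps next to a gap of $2$ are at least $3$. The sequence of gaps $2,3,2$ is also impossible, since the middle gap would contain both `ba` and `ab`.

Hence one, two and three consecutive gaps total at least $2$, $5$ and $8$. It follows that $j$ consecutive gaps total at least $(8j-2)/3$. A job of period $b$ therefore returns within $\lfloor(3b+2)/8\rfloor$ surviving days. ∎

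**Theorem 4.2.** *For $m\le3$ we have $C(m)\le\gamma$. For every $d>\gamma$, schedulability on $\mathcal I(m,d)$ is PSPACE-complete when periods are written in binary.*

*Proof.* For $k\ge3$ let
$$H_k=(3,4,7,15,31,\dots,2^k-1),$$
so $D(H_k)<\gamma$. For a nonempty instance $X$, let $A=H_k\sqcup\lceil2^{k+1}X/3\rceil$. The two roundings in Lemma 4.1(b) agree on the jobs of $A$ other than $3$ and $4$. Both give
$$(2,5,11,\dots,3\cdot2^{k-3}-1)\sqcup2^{k-2}X .$$
Applying Lemma 4.1(a) a total of $k-2$ times reduces this list to $X$. Thus $A$ is schedulable if and only if $X$ is.

Taking $X=(1)$ shows that $H_k$ is loose. Now perform the same deletions on a periodic schedule of $H_k$. The first keeps at most $3/8$ of the days, each later one keeps at most half, and all holidays survive. Hence $h(H_k)\le3/2^{k+1}$. Letting $k$ grow gives $C(m)\le\gamma$.

Pinwheel scheduling with an explicit list of binary periods is PSPACE-complete [3, Theorem 1.1]. We may assume $D(X)\le1$ by replacing any denser input with the unschedulable instance $(2,3,6)$. Then $D(A)<\gamma+3/2^{k+1}$, which is at most $d$ for a suitable fixed $k$. ∎

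### 4.2 Lower Bound

Call $(2,3)$, $(3,4,4)$ and $(3,4,7,9)$ the *obstructions*. Their densities are $\frac56$, $\frac56$ and $\frac{211}{252}=0.8373\ldots$. Containment of lists is counted with multiplicity.

**Theorem 4.3.** *An instance of density at most $0.84$ is unschedulable if and only if it contains an obstruction and at least one more job.*

*Proof.* The obstructions themselves are scheduled by `ab`, `abc` and `abcabd`. Suppose one more job is present. Lemma 4.1 reduces $(2,3)$ and $(3,4,4)$ to $(1)$, and it reduces $(3,4,7,9)$ to $(2,3)$. A job of period $1$ leaves no room for the extra job.

Now let $A$ have density at most $0.84$ and contain no obstruction. We must schedule it. Two jobs of period $10$ can alternate in the days of one job of period $5$. This replacement preserves density and creates no obstruction, so we may assume that $10$ occurs at most once. By Fact 2.3(b), we may also assume that $A$ contains $2$ or $3$.

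We use the words in Table 1. The letters `a`, `b`, … meet the listed periods in order.

**Table 1. Words and their spans.**

| No. | Word | Periods met | $s(1),\dots,s(q)$ |
|---|---|---|---|
| 1 | `a-` | 2 | 2 |
| 2 | `a--` | 3 | 2, 3 |
| 3 | `ab-a-ba-` | 3, 4 | 3, 6, 8 |
| 4 | `abca-bac` | 3, 4, 5 | 8 |
| 5 | `abca-bacab-acba-` | 3, 4, 6 | 6, 11, 16 |
| 6 | `abcadbacabdacba-` | 3, 4, 6, 10 | 16 |
| 7 | `abeacba-abdacbaeabcabd` | 3, 4, 8, 11, 13 | 22 |
| 8 | `ab-a-ba--` | 3, 5 | 3, 5, 8, 9 |
| 9 | `abac-` | 3, 5, 5 | 5 |
| 10 | `abca-ba-cab-` | 3, 5, 6 | 5, 9, 12 |
| 11 | `abcadba-cabd` | 3, 5, 6, 7 | 12 |
| 12 | `acba--abca-ab-` | 3, 5, 7 | 5, 8, 13, 14 |
| 13 | `acbad-abcadab-` | 3, 5, 7, 8 | 8, 14 |
| 14 | `ab-ac-` | 3, 6, 6 | 3, 6 |
| 15 | `ab-ac-adba-cad` | 3, 7, 7, 8 | 6, 11, 14 |

Take the first row of Table 2 having a list $H$ contained in $A$, and write $A=H\sqcup B$. Such a row exists, since $(2)$ and $(3)$ both appear. The columns mean the following.

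- $\beta$ is an upper bound on $0.84-D(H)$, and hence on $D(B)$.
- The next column includes every period $b$ that can occur in $B$. Any other $b$ has $1/b>\beta$, or would give $A$ an obstruction, a second $10$, or a list from an earlier row.
- The word schedules the first jobs of $H$, one for each distinct letter. Let $H'$ be the remaining jobs of $H$.
- $\rho$ is an upper bound on $b/w(b)$ over the listed periods.
- $U$ is $D(w(H'))+\rho\beta$, rounded up.

**Table 2. The cases.**

| $H$ | $\beta$ | Periods in $B$ | Word | $w(H')$ | $\rho$ | $U$ |
|---|---|---|---|---|---|---|
| (2,5) | .1400 | ≥8 | 1 | 2 | 9/4 | .815 |
| (2) | .3400 | 4, ≥6 | 1 | | 7/3 | .794 |
| (3,3) | .1734 | ≥6 | 2 | 2 | 7/4 | .804 |
| (3,4,5) | .0567 | ≥18 | 4 | | 23/2 | .653 |
| (3,4,6) | .0900 | ≥12 | 3 | 2 | 13/4 | .793 |
| (3,4,7,10) | .0139 | ≥72 | 6 | | 79/4 | .275 |
| (3,4,7,15) | .0472 | ≥22 | 5 | 2 | 13/2 | .807 |
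| (3,4,7) | .1139 | 11–14, ≥16 | 5 | | 7 | .798 |
| (3,4,8), (3,4,9) | .1456 | ≥8 | 3 | 3 | 10/3 | .819 |
| (3,4,10,13,13) | .0029 | ≥345 | 7 | | 24 | .070 |
| (3,4,10,13) | .0798 | ≥14 | 3 | 3, 4 | 3 | .823 |
| (3,4,10) | .1567 | 11, 12, ≥14 | 3 | 3 | 3 | .804 |
| (3,4) | .2567 | ≥11 | 3 | | 13/4 | .835† |
| (3,5,5) | .1067 | ≥10 | 9 | | 7 | .747 |
| (3,5,6,8), (3,5,7,7), (3,5,7,8) | .0389 | ≥26 | 11 | | 35/2 | .681 |
| (3,5,6) | .1400 | ≥9 | 10 | | 11/2 | .770 |
| (3,5,7,11) | .0730 | ≥14 | 13 | | 21/2 | .767 |
| (3,5,7,12) | .0805 | ≥13 | 10 | 3 | 16/3 | .763 |
| (3,5,7) | .1639 | 9, 10, ≥13 | 12 | | 5 | .820 |
| (3,5,8) | .1817 | ≥8 | 8 | 3 | 11/4 | .8331 |
| (3,5) | .3067 | ≥9 | 8 | | 11/4 | .844† |
| (3,7,7,8) | .0960 | ≥11 | 15 | | 13/2 | .624 |
| (3,7,7) | .2210 | 6, 7, ≥9 | 14 | | 11/3 | .811 |
| (3,7,10) | .2639 | 6, 8, 9, ≥11 | 2 | 4, 6 | 13/8 | .846† |
| (3,7) | .3639 | 6, 8, 9, ≥11 | 2 | 4 | 13/8 | .842† |
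| (3) | .5067 | 6, ≥8 | 2 | | 5/3 | .845† |

Each value of $\rho$ needs only a short finite check. The largest $b$ with $w(b)=j$ is $s(j+1)-1$. Increasing $j$ by $q$ adds $N$ to this value, which moves the ratio $(s(j+1)-1)/j$ towards $N/q$. In every row $\rho\ge N/q$, so we can stop after $q$ values of $j$ beyond the last excluded period.

For example, the row $(3,5,7)$ uses the spans $5,8,13,14,19,22,27,28,\dots$. The periods $9$ and $10$ have $w=2$ and ratio at most $5$. From period $13$ onwards, the largest ratios are $13/3$, $18/4$, $21/5$ and $26/6$, and later ones move towards $14/4$. So $\rho=5$ is valid.

In every row, $w(H'\sqcup B)$ has density at most $U$. In the unmarked rows $U<\frac56$, and Fact 2.3(a) applies. In the rows marked †, we have $U<\frac{17}{20}$ and all periods of $w(H'\sqcup B)$ are at least $4$, so Fact 2.3(b) applies. Lemma 2.5 then schedules $A$. ∎

**Corollary 4.4.** *$C(m)\ge0.84$ for every $m$. In particular, $C(m)>G(m)$ for $m\le3$.*

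*Proof.* Suppose $P$ is loose and $D(P)+h(P)<0.84$. Choose $B$ with periods above $9$ and $h(P)<D(B)\le0.84-D(P)$. By Lemma 2.4, $P\sqcup B$ is unschedulable. It therefore contains an obstruction, which must lie in $P$. But a loose instance has room for one more job of sufficiently large period, and an obstruction does not. The last claim follows because $(3,4,4,x)$ is unschedulable for every $x$, so $G(m)\le\frac56$ for $m\le3$. ∎

## 5 Conclusion

For every minimum period, folding at a fixed parameter stops working at the same density at which pinwheel scheduling becomes NP-hard. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can therefore decide all instances under a cap above $C(m)$. For unrestricted instances the transition lies between $0.84$ and $0.8567$.

Three questions remain. The first is whether $C(1)=\gamma$; a computer-assisted extension of Table 2 is a natural approach. The second is whether PSPACE-hardness holds for every $d>C(m)$. The third is whether the tower-sized bound in Lemma 2.6 can be made small enough to guide a practical solver.
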